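\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{{\sc Theorem}}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\Law}{\mathcal L}
\newcommand{\Sp}{\mathbb S}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\rd}{\operatorname{round}}
\newcommand{\J}{\mathbf J}
\newcommand{\hG}{\widehat{\mathbf G}}

\begin{document}
\title{\bf Asymptotically i.i.d.\ subsamples of nearly optimal size from right-censored and dependent data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent
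\textbf{Abstract}\quad Methods for independent censored data are usually extended to mixing data one estimator at a time. We show that all of them can be carried over at once by selecting a suitable part of the data. The observations are assumed to form a stationary $\alpha$-mixing sequence whose two-point conditional densities given the past satisfy a summability condition. Let $\tau\ge1$ be the largest factor by which dependence inflates the asymptotic variance of a sample mean. For every $c<1/\tau$, an explicit randomized rule based on ranks selects $\lfloor cn\rfloor$ of the $n$ observations so that their joint law approaches, in total variation, that of an i.i.d.\ sample from the unknown marginal distribution. The rule estimates $\tau$ from the data. The constant $1/\tau$ cannot be improved: through every uniformly ergodic hidden Markov model with a bounded conditional density and $\tau>1$ there passes a one-parameter family on which a given larger fraction is unattainable at almost every parameter, even if new data points may be created. For statistics that use only a small window, as kernel estimators of the conditional density with known censoring weights do, the attainable fraction is close to one.

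\medskip\noindent
\textbf{Keywords}\quad conditional density function; right-censored data; $\alpha$-mixing; effective sample size; thinning; total variation

\medskip\noindent
\textbf{Mathematics Subject Classification}\quad 62B15; 62G07; 62N02; 60G10.

\section{Introduction}
Most of the theory of survival analysis is written for independent observations, and considerable effort goes into repeating it for dependent ones. The conditional density function is a typical case. Kim et al.\ (2010) studied a local linear estimator with Kaplan--Meier weights for i.i.d.\ right-censored data. Related estimators were treated under $\rho$-mixing by Spierdijk (2008) and under $\alpha$-mixing by Liang and Peng (2010). Xiong and Ou (2019) then showed that the estimator of Kim et al.\ keeps its normal limit when $\alpha(d)=O(d^{-\lambda})$ with $\lambda>3$. Each of these proofs concerns one statistic. A confidence band, a bandwidth selector or a bootstrap needs a new argument. Moreover, some i.i.d.\ formulas do not survive: the limiting variance of the Kaplan--Meier estimator itself is changed by dependence (Cai (2001)).

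Behind this work lies a question that involves no particular estimator. Given $n$ dependent observations with an unknown law, how many i.i.d.\ observations from their marginal distribution can the statistician obtain? If the error is measured in total variation, then every method for independent data is valid on the result.

The classical answer is to keep every $q$th observation. Under $\beta$-mixing the error is at most of order $(n/q)\beta(q)$ (Berbee (1979), Yu (1994)). This gives $o(n^{\lambda/(1+\lambda)})$ observations when $\beta(d)$ is of order $d^{-\lambda}$, and order $n/\log n$ under geometric mixing. Almost all the data are lost in both cases. Neumann (1998) coupled a weakly dependent sample with an i.i.d.\ sample so that the two sets differ in $O(\sqrt n\log n)$ points, but that i.i.d.\ sample is a device for proofs and cannot be computed from the data. For finite Markov chains with unknown transitions, Lov\'asz and Winkler (1995) and Propp and Wilson (1998) produce exact draws from the stationary law, at a cost per draw governed by hitting or cover times. In Monte Carlo practice, $n$ divided by an integrated autocorrelation time is called the effective sample size (Sokal (1997)), and Fang et al.\ (2017) proposed using the largest such time $\tau$. The name rests on a comparison of the variances of sample means.

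We prove that $n/\tau$ is literally the number of independent observations that the sample contains. There are three results. First, Theorem 3.1 shows that an explicit rule selects any fraction below $1/\tau$ of the data in such a way that the selected observations are asymptotically i.i.d. It assumes $\alpha$-mixing and a summability condition on conditional densities. Both hold, for example, if the conditional density given the past is bounded relative to the marginal law and $\beta(d)=O(d^{-\lambda})$ with $\lambda>2$. Second, Theorem 3.2 shows that no procedure attains a larger fraction, already within one-parameter families of hidden Markov models. Third, Corollaries 3.1 and 3.2 show that every i.i.d.\ limit theorem holds on the subsample with unchanged constants, and that the loss of data is arbitrarily small for local statistics. In the simulation design of Xiong and Ou (2019), the threshold is exactly $7/13$ of the data.

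The rule rests on two observations. Shuffling hides fine-scale dependence when a large pool of independent points is present, and a linear taper at the end of the record creates such a pool. What shuffling does not hide is the excess variance of the cell counts, and this can be cancelled by a stratified draw that is less variable than simple random sampling.

That shuffling weakens dependence is known. Bai and Hsing (2005) and Jiao et al.\ (2025) studied it for broken samples, Han and Niles-Weed (2024) for permutation mixtures, and de Bernardini et al.\ (2018) for the local times of a Markov chain. These papers bound the distance from independence uniformly in $n$; for a fixed model that distance does not in general tend to zero. Axelrod et al.\ (2020) hide extra points among i.i.d.\ ones in their work on sample amplification, which uses the same criterion of success as ours. Our replacement arguments follow Lindeberg's method. The converse reflects the efficiency of empirical means for Markov chains (Greenwood and Wefelmeyer (1995)) and uses a device of Bahadur (1964).

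Section 2 introduces the dependence coefficients and the selection rule. Section 3 contains the assumptions and the main results, and Section 4 gives examples. The main results are proved in Section 5 by means of three lemmas, which are proved in Section 6.

\section{Subsampling with dependent right-censored data}
\subsection{Dependence structure}
Let $\{Z_i,i\in\mathbb Z\}$ be a strictly stationary sequence in a standard Borel space $\Sp$, with marginal law $\mu$. We observe $Z_1,\dots,Z_n$. For right-censored data, $Z_i=(X_i,T_i,\delta_i)$, where $X_i$ is a covariate, $T_i=\min(Y_i,C_i)$ is the smaller of a survival time and a censoring time, and $\delta_i=1_{\{Y_i\le C_i\}}$.

We write $\Law$ for the law of a random element, $\mu^j$ for the product measure, $\|\cdot\|_2$ for the norm of $L^2(\mu^j)$ and $\|\cdot\|_F$ for the Frobenius norm. For a signed measure $\nu$, put $\|\nu\|_{\TV}=\sup_{|\Phi|\le1}|\int\Phi\,d\nu|$. With $\F_i=\sigma(Z_j,j\le i)$ and $\F^i=\sigma(Z_j,j\ge i)$, the usual mixing coefficients are
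\[
\alpha(d)=\sup_{A\in\F_0,\,B\in\F^d}|P(AB)-P(A)P(B)|,\qquad
\beta(d)=E\sup_{B\in\F^d}|P(B|\F_0)-P(B)|.
\]
Suppose that, given $\F_0$, the pair $(Z_1,Z_{1+d})$ has a density $p_d(z,z')$ with respect to $\mu^2$, and let $p_0(z)$ be the conditional density of $Z_1$ with respect to $\mu$. Both densities are random. Our main coefficient is
\[
\gamma_d=E\Big[\iint\{p_d(z,z')-p_0(z)\}^2\,\mu(dz)\mu(dz')\Big]^{1/2},\qquad d\ge1,
\]
where the square root is taken inside the expectation.

\subsection{Selection rule}
Identify $\Sp$ with a Borel subset of $\mathbb R$ and order the observations accordingly, breaking ties by independent uniform variables. Fix $\varepsilon\in(0,1/4)$ and put
\[
n_0=\lfloor\varepsilon n\rfloor,\qquad k=\lceil\log n\rceil,\qquad
\J=\mathbf I_k-k^{-1}\mathbf 1\mathbf 1^{\top},\qquad
\omega=\frac{1-8\varepsilon/3}{1-5\varepsilon/2}\in(0,1).
\]
The matrix $\J$ projects onto $\mathcal H=\{\mathbf x\in\mathbb R^k:\sum_jx_j=0\}$. If the coordinates of $\mathbf x$ have an integer sum, $\rd(\mathbf x)$ is obtained by rounding the first $k-1$ of them to the nearest integer and adjusting the last so as to preserve the sum. For large $n$ the rule is as follows.

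\medskip\noindent
\emph{Step 1 (pilot).} The order statistics of $Z_1,\dots,Z_{n_0}$ with ranks $\lfloor jn_0/k\rfloor$, $1\le j<k$, cut the sample space into right-closed cells $D_1,\dots,D_k$. For $1\le d\le k$ let $\mathbf A_d$ be the matrix with entries
\[
\mathbf A_d(i,j)=\frac{k}{n_0-k}\sum_{t=1}^{n_0-k}1_{\{Z_t\in D_i,\,Z_{t+d}\in D_j\}}.
\]
Put $\hG=\J\sum_{d=1}^k(\mathbf A_d+\mathbf A_d^{\top})\J$ and $\hat\tau=1+\lambda_{\max}(\hG)\ge1$.

\medskip\noindent
\emph{Step 2 (taper).} Let $w_i=0$ for $i\le2n_0$ and $w_i=\min\{1,(n-i)/n_0\}$ for $2n_0<i\le n$. Draw independent Bernoulli variables $B_i$ with means $w_i$, and call $Z_i$ \emph{retained} if $B_i=1$. Let $N$ be the number of retained observations and $\mathbf V=(V_1,\dots,V_k)^\top$ their cell counts. If $N=0$, select nothing.

\medskip\noindent
\emph{Step 3 (quotas).} Put $M=M_n=\lfloor(1-\varepsilon)N/\hat\tau\rfloor$ and
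\begin{equation}\label{Xi}
\boldsymbol\Xi=\J-\frac MN(\J+\omega\hG).
\end{equation}
All eigenvalues of $\boldsymbol\Xi$ on $\mathcal H$ are at least $1-M\hat\tau/N\ge\varepsilon$. Draw $\boldsymbol\zeta\sim\mathcal N(0,\boldsymbol\Xi)$ and set
\[
\mathbf V'=\rd\Big(\frac MN\mathbf V+\sqrt{\frac Mk}\,\boldsymbol\zeta\Big).
\]

\noindent
\emph{Step 4 (draw).} If $0\le V'_j\le V_j$ for all $j$, draw $V_j'$ of the retained observations in each cell $D_j$, uniformly without replacement. Otherwise draw $M$ retained observations uniformly without replacement. List the selected observations in uniformly random order as $Z_1^*,\dots,Z_M^*$.

\section{Assumptions and the main results}
Throughout, $Const$ is a finite positive constant that does not depend on $n$. We use the following assumptions.

\medskip\noindent
(B1) $\alpha(d)\to0$ as $d\to\infty$.

\smallskip\noindent
(B2) The densities $p_d$ exist, and $\gamma:=\sum_{d\ge1}\gamma_d<\infty$.

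\smallskip\noindent
(B3) $Z_i$ is a fixed measurable function of $\xi_i$, where $\{\xi_i\}$ is a stationary, uniformly ergodic Markov chain, and $P(Z_1\in\cdot\,|\,\xi_0=x)\le L\mu(\cdot)$ for some $L<\infty$ and all $x$.

\begin{remark}
Assumption (B3) is used only for the converse. It implies (B1), and it implies (B2) by Proposition 4.1(i). Assumption (B2) plays the part of the bound on joint densities and the mixing rate in Xiong and Ou (2019). It is global and involves the whole past, so it is not a consequence of their assumptions. On the other hand, it allows slower mixing than they do; see Section 4.
\end{remark}

Under (B2), the pair $(Z_0,Z_d)$ has a density $1+\Delta_d$ with respect to $\mu^2$, and $\|\Delta_d\|_2\le\gamma_d$. Put $\Delta_d^\top(z,z')=\Delta_d(z',z)$ and $\Gamma=\sum_{d\ge1}(\Delta_d+\Delta_d^\top)$. For $g\in L^2(\mu)$,
\begin{equation}\label{sig}
\sigma^2(g):=\lim_{n\to\infty}\frac1n\Var\sum_{i=1}^ng(Z_i)=\Var_\mu g+\iint g(z)\Gamma(z,z')g(z')\,d\mu^2 .
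\end{equation}
The kernel $\Gamma$ defines a symmetric Hilbert--Schmidt operator on $L^2(\mu)$ which annihilates constants. Define
\[
\tau=\max\Big\{1,\ \sup_{\Var_\mu g>0}\frac{\sigma^2(g)}{\Var_\mu g}\Big\}=1+\lambda_{\max}(\Gamma).
\]

\begin{theorem}\label{main}
Suppose that (B1) and (B2) hold, and let $\varepsilon\in(0,1/4)$. Then the rule of Section 2.2 satisfies
\[
\frac{M_n}{n}\stackrel{P}{\longrightarrow}\frac{(1-\varepsilon)(1-5\varepsilon/2)}{\tau}
\qquad\text{and}\qquad
E\big\|\Law(Z_1^*,\dots,Z^*_{M_n}\,|\,M_n)-\mu^{M_n}\big\|_{\TV}\longrightarrow0 .
\]
In particular, if $0<c<1/\tau$ and $\varepsilon$ is small enough, then $P(M_n\ge cn)\to1$, and the total variation distance between the law of the first $\lfloor cn\rfloor$ selected observations and $\mu^{\lfloor cn\rfloor}$ tends to zero.
\end{theorem}

The converse allows arbitrary Markov kernels, which may create new points and may be designed for the family under consideration.

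\begin{theorem}\label{conv}
Suppose that (B3) holds and $\tau>1$, and let $c>1/\tau$. There are an open interval $\Theta\ni0$ and stationary laws $P_\theta$, $\theta\in\Theta$, with marginals $\mu_\theta$ and constants $\tau_\theta$, which have the following properties.

{\rm(i)} $P_0$ is the given law, every $P_\theta$ satisfies (B3), and $\tau_\theta\to\tau$ as $\theta\to0$.

{\rm(ii)} Let $P_{\theta,n}$ be the law of $(Z_1,\dots,Z_n)$ under $P_\theta$. For every sequence of Markov kernels $R_n$ from $\Sp^n$ to $\Sp^{\lfloor cn\rfloor}$, the set
\[
\big\{\theta\in\Theta:\ \|P_{\theta,n}R_n-\mu_\theta^{\lfloor cn\rfloor}\|_{\TV}\to0\big\}
\]
has Lebesgue measure zero.
\end{theorem}

\begin{remark}
It follows that, for any $a>1$, no procedure yields the fraction $a/\tau$ for all sequences satisfying (B1) and (B2). An exceptional set of parameters cannot be avoided in Theorem 3.2, because a procedure may ignore the data and simulate from one fixed $\mu_\theta$. Theorem 3.1 is a statement about each fixed law. We claim no rate of convergence and no uniformity over the class.
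\end{remark}

\begin{corollary}\label{transfer}
Suppose that (B1) and (B2) hold. Let $\Psi_m$ be any statistics on $\Sp^m$, possibly randomized, with values in a Polish space. If $\Psi_m$ converges in distribution under $\mu^m$, then $\Psi_{M_n}(Z_1^*,\dots,Z^*_{M_n})$ has the same limit. Every test or confidence set that has a given asymptotic level under $\mu^m$ keeps that level on the subsample.
\end{corollary}

\begin{remark}
Let $\hat f_m(y|x)$ be the local constant or local linear estimator of Xiong and Ou (2019), computed from $m$ triples with kernels $K,\Lambda$ and bandwidths $h_m,b_m$. Let $f_X$ be the density of the covariate and $H$ the survival function of the censoring time. Whenever
\[
\sqrt{mh_mb_m}\,\{\hat f_m(y|x)-f(y|x)\}\stackrel{D}{\longrightarrow}
\mathcal N\Big(0,\frac{f(y|x)}{H(y)f_X(x)}\int K^2\int\Lambda^2\Big)
\]
holds for independent triples, it holds on the subsample with $m=M_n$, with no condition linking the bandwidths to the mixing rate. Corollary 3.1 applies equally to procedures that depend on the order of the data, such as recursive estimators and sample splitting. It also applies to root-$n$ procedures, such as Greenwood's intervals, the bands of Hall and Wellner (1980) and the ordinary bootstrap, which in general have the wrong level on the full dependent sample.
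\end{remark}

For a measurable set $W\subset\Sp$, let $Z_i^W=Z_i$ if $Z_i\in W$, and let $Z_i^W$ be a fixed extra symbol otherwise.

\begin{corollary}\label{window}
Suppose that (B1) and (B2) hold and $\mu(W)<1$. Then Theorem 3.1 applies to $\{Z_i^W\}$ with a constant $\tau_W$ satisfying
\[
1\le\tau_W\le1+\frac{\|\Gamma1_{W\times W}\|_2}{1-\mu(W)}.
\]
In particular, $\tau_W\to1$ as $\mu(W)\to0$.
\end{corollary}

\begin{remark}
If $H$ is known and $K$ has compact support, $\hat f_m(y|x)$ eventually depends only on the observations in a fixed narrow strip $W$ around $X=x$. Discarding a small fraction of the data then makes these observations asymptotically i.i.d. This is a form of the whitening by windowing principle of Hart (1996).
\end{remark}

\section{Examples}
\begin{proposition}\label{ex}
{\rm(i)} If $p_0\le L$ almost surely, then $\gamma_d\le L\sqrt{2\beta(d)}$.

{\rm(ii)} If $\Sp$ is finite, then $\gamma_d\le Const\,\alpha(d)$.

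{\rm(iii)} A $\rho$-mixing Markov chain with $\gamma_1<\infty$ satisfies (B1) and (B2). This includes the Gaussian autoregression of order one with coefficient $\rho\in(0,1)$, for which $\tau=(1+\rho)/(1-\rho)$.

{\rm(iv)} Let $\{Z_i\}$ satisfy (B1) and (B2), and let $\tilde Z_i$ be a fixed function of $(Z_i,U_i)$, where the $U_i$ are i.i.d.\ and independent of $\{Z_i\}$. Then $\{\tilde Z_i\}$ satisfies (B1) and (B2), and $\tilde\tau\le\tau$. Equality holds if $Z_i$ is a function of $\tilde Z_i$.
\end{proposition}

By (iv), the assumptions pass from $(X_i,Y_i,C_i)$ to the censored triples $(X_i,T_i,\delta_i)$. By (ii) and (iv), they hold when the observations are conditionally independent, each with a law determined by the current state of a finite-state stationary environment with $\sum_d\alpha(d)<\infty$. The environment need not be Markov.

In the simulation design of Xiong and Ou (2019), $X_i$ is a Gaussian autoregression with $\rho=0.3$, and $(Y_i,C_i)$ is generated from $X_i$ and independent noise. By (iii) and (iv), $\tau=13/7$ at every censoring percentage, so each fraction below $7/13$ is attained.

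This design does not satisfy (B3), but the threshold is still sharp. Let the mean $\theta$ of $X_i$ vary, keep the conditional law of $(T_i,\delta_i)$ given $X_i$ fixed, and write $v=\Var X_i$. Testing $\theta$ against $\theta+n^{-1/2}$ is a Gaussian shift problem. Its squared standardized shift tends to $1/(\tau v)$ for the dependent sample, and to $c/v$ for $\lfloor cn\rfloor$ independent observations. The last paragraph of the proof of Theorem 3.2 then shows that each $c>7/13$ fails for almost every $\theta$.

The same design shows why the selection has to look at the data. Suppose that $m\ge cn$ indices are chosen independently of the observations. The mean gap between consecutive indices is at most $n/(m-1)$. By convexity, the sum of the selected $X_i$, given the indices, is normal with variance at least $v\{m+2(m-1)\rho^{n/(m-1)}\}$. This exceeds $mv$ by a factor bounded away from one. Hence no such selection is asymptotically i.i.d., however small $c>0$ is.

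\section{Proofs of the main results}
We first reduce Theorem 3.1 to a uniform marginal. Let $F$ be the distribution function of $\mu$ and $U_i$ the tie-breaking variables. The variable $\tilde Z_i=F(Z_i-)+U_i\,\mu\{Z_i\}$ is uniform on $[0,1]$ and determines $Z_i$. The $\tilde Z_i$ have almost surely the ranks used by the rule. By Proposition 4.1(iv), whose proof below is independent of the rest, we may replace $Z_i$ by $\tilde Z_i$. Thus, in the three lemmas below, in the proof of Theorem 3.1 and in Section 6, (B1) and (B2) hold and $\mu$ is uniform on $[0,1]$.

Let $\G_n=\sigma(Z_1,\dots,Z_{n_0},B_1,\dots,B_n)$. The cells, $\hG$, $N$ and $M$ are $\G_n$-measurable. Put $q_j=\mu(D_j)$ and $\mathbf q=(q_1,\dots,q_k)^\top$. For a function $h$ on $[0,1]^2$, let $[h]$ be the matrix with entries $k\int_{D_i\times D_j}h\,d\mu^2$. By the Cauchy--Schwarz inequality, $\|[h]\|_F\le\max_j(kq_j)\|h\|_2$.

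\begin{lemma}\label{pilot}
With probability tending to one, $\max_j|kq_j-1|\le n^{-1/4}$. Moreover, $\|\hG-[\Gamma]\|_F\to0$ and $\hat\tau\to\tau$ in probability.
\end{lemma}

We next define a \emph{comparison sample}, which is used only in the proof. Fix $\eta\in(0,1)$ and an integer $\ell\ge2$. Let $n_1$ be the least integer such that $n_1\ge n-\eta n_0$ and $\ell$ divides $n_1-2n_0$. Split $(2n_0,n_1]$ into blocks of length $\ell$, and make three changes to the retained observations.
\begin{enumerate}
\item[(a)] Replace those with index greater than $n_1$ by independent draws from $\mu$.
\item[(b)] In each block, replace them by the observations at the same indices of a new independent copy of the process.
\item[(c)] Redraw each point obtained in (b), independently, from $\mu$ conditioned on its cell.
\end{enumerate}
Let $\mathcal Z_n$ be the retained sample and $\mathcal Z_n'$ the comparison sample, both with their order forgotten.

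\begin{lemma}\label{compare}
There are numbers $e_\ell\to0$, depending only on the law of the process, such that
\[
\limsup_{n\to\infty}E\big\|\Law(\mathcal Z_n|\G_n)-\Law(\mathcal Z_n'|\G_n)\big\|_{\TV}
\le12\gamma\eta+\frac{3e_\ell}{\varepsilon\eta^2}.
\]
\end{lemma}

\begin{lemma}\label{llt}
Let $c_0>0$ and $\boldsymbol\zeta_0\sim\mathcal N(0,\J)$. The total variation distance between the law of $\rd(m\mathbf q+\sqrt{m/k}\,\boldsymbol\zeta_0)$ and the multinomial law with parameters $(m,\mathbf q)$ tends to zero, uniformly over integers $c_0n\le m\le n$ and probability vectors with $\max_j|kq_j-1|\le n^{-1/4}$.
\end{lemma}

These three lemmas are proved in Section 6.

\begin{proof}[Proof of Theorem 3.1]
We have $n^{-1}\sum_iw_i\to1-5\varepsilon/2$ and $\sum_iw_i^2/\sum_iw_i\to\omega$. The limit of $M_n/n$ follows from the law of large numbers and Lemma 5.1.

Steps 3 and 4 use the data only through $\G_n$ and $\mathcal Z_n$. At the cost stated in Lemma 5.2, we may therefore apply them to $\mathcal Z_n'$ instead. We do so, and argue conditionally on $\G_n$.

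The vector $\mathbf S=\sqrt{k/N}\,(\mathbf V-N\mathbf q)\in\mathcal H$ is now a sum of at most $n$ independent centered vectors, one for each block and one for each point from (a). Each has norm at most $2\ell\sqrt{k/N}$. Let $N_d$ be the number of retained pairs at lag $d$ that lie in a common block. Since (c) does not change the cell counts,
\[
\Cov(\mathbf S)=k\{\operatorname{diag}(\mathbf q)-\mathbf q\mathbf q^\top\}+\sum_{d<\ell}\frac{N_d}N[\Delta_d+\Delta_d^\top].
\]
For $d<\ell$, the law of large numbers gives $N_d/N\to(1-d/\ell)\omega_\eta$ in probability, where $0\le\omega-\omega_\eta=\varepsilon\eta^3/\{3(1-5\varepsilon/2)\}\le\eta$. Put $\mathbf D=\Cov(\mathbf S)-\J-\omega\hG$. By Lemma 5.1,
\begin{equation}\label{D}
\|\mathbf D\|_F\le2\gamma\eta+2e_\ell'+o_p(1),\qquad e'_\ell=\sum_{d\ge1}\gamma_d\min(1,d/\ell).
\end{equation}

The quotas can be written as $\mathbf V'=\rd(M\mathbf q+\sqrt{M/k}\,\mathbf S')$, where $\mathbf S'=\sqrt{M/N}\,\mathbf S+\boldsymbol\zeta$. By \eqref{Xi}, $\mathbf S'$ has covariance $\J+(M/N)\mathbf D$. Let $|\Phi|\le1$ be measurable on $\mathcal H$. As $\boldsymbol\Xi\ge\varepsilon\J$, the third derivative of $\mathbf x\mapsto E\Phi(\mathbf x+\boldsymbol\zeta)$ along any unit vector of $\mathcal H$ is at most an absolute constant times $\varepsilon^{-3/2}$. Replace the summands of $\mathbf S$ one at a time by centered normal vectors with the same covariances. Taylor's formula gives
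\[
\big\|\Law(\mathbf S')-\mathcal N\big(0,\J+(M/N)\mathbf D\big)\big\|_{\TV}\le Const\;\varepsilon^{-3/2}\,n\,\ell^3(k/N)^{3/2}=o_p(1).
\]
Next, $x-\log(1+x)\le x^2$ for $|x|\le1/2$. If $\|\mathbf D\|_F\le1/2$, Pinsker's inequality therefore bounds the distance between this normal law and $\mathcal N(0,\J)$ by $\|\mathbf D\|_F$. In all cases that distance is at most $4\|\mathbf D\|_F$. By Lemma 5.3, the law of $\mathbf V'$ is within $4\|\mathbf D\|_F+o_p(1)$ of the multinomial law with parameters $(M,\mathbf q)$.

The covariances of $\mathbf S$ and $\mathbf S'$ have traces $O_p(k)$. Hence $\mathbf V-N\mathbf q$ and $\mathbf V'-M\mathbf q$ have norms $O_p(\sqrt n)$. Since all $Mq_j$ and $(N-M)q_j$ are of order $n/k$, the inequalities $0\le V_j'\le V_j$ hold for every $j$ with probability tending to one.

Given their cells, the points of the comparison sample are independent, and those in $D_j$ have law $\mu(\cdot|D_j)$. So, given $\mathbf V$ and feasible quotas $\mathbf V'$, the output of Step 4 is distributed as an i.i.d.\ sample of size $M$ conditioned to have cell counts $\mathbf V'$. Mixing these conditional laws over multinomial counts gives exactly $\mu^M$. Returning to the original data, we obtain from Lemma 5.2 and \eqref{D} that
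\[
\limsup_{n\to\infty}E\big\|\Law(Z_1^*,\dots,Z_M^*|\G_n)-\mu^M\big\|_{\TV}\le20\gamma\eta+\frac{3e_\ell}{\varepsilon\eta^2}+8e_\ell'.
\]
The left side depends on neither $\ell$ nor $\eta$. Let $\ell\to\infty$ and then $\eta\to0$. Since $M$ is $\G_n$-measurable, the theorem follows by convexity of the norm.
\end{proof}

\begin{proof}[Proof of Theorem 3.2]
The form \eqref{sig} is continuous on $L^2(\mu)$, so there is a bounded $g$ with $c\sigma^2(g)>\Var_\mu g>0$. We also regard $g$ as a function of the state of the chain. Let $Q$ be the transition kernel, and put $Q_\theta u=Q(e^{\theta g}u)$ for bounded measurable $u$.

By uniform ergodicity, $1$ is a simple eigenvalue of $Q$, and the rest of its spectrum lies in a smaller disc. Analytic perturbation theory (Kato (1976), Chapter VII) gives, uniformly for real $\theta$ near zero,
\[
\big\|e^{-j\psi(\theta)}Q_\theta^{\,j}-u_\theta\otimes l_\theta\big\|\le Const\,\varrho^{\,j},\qquad j\ge1,
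\]
in the operator norm for the supremum norm, with some $\varrho<1$. Here the eigenvalue $e^{\psi(\theta)}$, the eigenfunction $u_\theta$ and the functional $l_\theta$ are analytic in $\theta$, with $\psi(0)=0$ and $u_0=1$. Thus
\[
\tilde Q_\theta(x,dy)=Q(x,dy)\,e^{\theta g(y)-\psi(\theta)}\,u_\theta(y)/u_\theta(x)
\]
is a uniformly ergodic Markov kernel. Its invariant law $\nu_\theta=l_\theta(u_\theta\,\cdot)$ is continuous in $\theta$ in total variation. Let $P_\theta$ be the law of $\{Z_i\}$ under the stationary chain with this kernel.

We verify (i). The density of $\tilde Q_\theta$ with respect to $Q$ tends to $1$ uniformly as $\theta\to0$, and by (B3),
\[
\Big|\int P(Z_1\in A|\xi_0=x)\,\nu_\theta(dx)-\mu(A)\Big|\le L\mu(A)\|\nu_\theta-\nu_0\|_{\TV}.
\]
Hence $d\mu_\theta/d\mu\to1$ uniformly, and (B3) holds near zero with the constant $2L$. For each lag $d$, the pair densities are uniformly bounded and converge in $L^1$ as $\theta\to0$. By Proposition 4.1(i), the norms of the corresponding kernels $\Delta_d$ are at most $Const\,\varrho^{d/2}$, uniformly in $\theta$. It follows that $\Gamma_\theta\to\Gamma$ in $L^2(\mu^2)$, and so $\tau_\theta\to\tau$.

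For (ii), fix $\theta$ and $t\in\mathbb R$. Start both the chain with parameter $\theta$ and the chain with parameter $\theta+tn^{-1/2}$ from $\xi_0\sim\nu_\theta$. This changes the law of the second by $o(1)$ in total variation. The likelihood ratio of the paths up to time $n$ is
\[
(1+o(1))\exp\{tS_n-t^2\psi''(\theta)/2\},\qquad S_n=n^{-1/2}\sum_{i=1}^n\{g(Z_i)-\psi'(\theta)\},
\]
uniformly over paths. It has mean one, so $E_\theta e^{tS_n}\to e^{t^2\psi''(\theta)/2}$ for every $t$. Thus $S_n$ converges to $\mathcal N(0,\psi''(\theta))$, together with its moments. In particular, $\psi'(\theta)=\int g\,d\mu_\theta$ and $\psi''(0)=\sigma^2(g)$.

Put $v(\theta)=\Var_{\mu_\theta}g$, and choose $\Theta$ bounded and so small that $c\psi''(\theta)>v(\theta)>0$ on it. Write $\theta_n=\theta+n^{-1/2}$, $m=\lfloor cn\rfloor$ and $\chi(x)=\|\mathcal N(x,1)-\mathcal N(0,1)\|_{\TV}$. The likelihood ratios converge in distribution to a variable with mean one, so they are uniformly integrable. Therefore
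\[
\|P_{\theta_n,n}-P_{\theta,n}\|_{\TV}\longrightarrow\chi\big(\sqrt{\psi''(\theta)}\big).
\]
For independent observations, $\{mv(\theta)\}^{-1/2}\sum_{i\le m}\{g(Z_i)-\psi'(\theta)\}$ is asymptotically normal with variance one. Its limiting mean is $0$ under $\mu_\theta^m$ and $\psi''(\theta)\sqrt{c/v(\theta)}$ under $\mu_{\theta_n}^m$. Hence
\[
\liminf_{n\to\infty}\|\mu_{\theta_n}^m-\mu_\theta^m\|_{\TV}\ge\chi\big(\psi''(\theta)\sqrt{c/v(\theta)}\big)>\chi\big(\sqrt{\psi''(\theta)}\big).
\]

Let $r_n(\theta)=\|P_{\theta,n}R_n-\mu_\theta^m\|_{\TV}$, which is continuous on $\Theta$, and put $r_n=0$ outside $\Theta$. Markov kernels contract total variation, so the last two displays give $\liminf_n\{r_n(\theta)+r_n(\theta_n)\}>0$ on $\Theta$. Let $A=\{\theta\in\Theta:r_n(\theta)\to0\}$. Then $\liminf_nr_n(\theta_n)>0$ on $A$. On the other hand,
\[
\int_Ar_n(\theta_n)\,d\theta\le\int_Ar_n(\theta)\,d\theta+2\operatorname{Leb}\big((A+n^{-1/2})\setminus A\big)\longrightarrow0 .
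\]
Fatou's lemma shows that $A$ is a null set.
\end{proof}

\begin{proof}[Proofs of Corollaries 3.1 and 3.2]
By Theorem 3.1, the law of $\Psi_{M_n}(Z_1^*,\dots,Z_{M_n}^*)$ is within $o(1)$ in total variation of $\sum_mP(M_n=m)\Law_{\mu^m}(\Psi_m)$, and $M_n\to\infty$ in probability. This proves the first part of Corollary 3.1. For the second, take $\Psi_m$ to be the indicator of rejection or of coverage.

Proposition 4.1(iv) applies to $\{Z_i^W\}$. After subtracting a constant, a function $g$ of $Z_i^W$ vanishes outside $W$. Then $\Var_\mu g\ge\{1-\mu(W)\}\|g\|_2^2$, while the last term of \eqref{sig} is at most $\|\Gamma1_{W\times W}\|_2\|g\|_2^2$. This proves Corollary 3.2.
\end{proof}

\begin{proof}[Proof of Proposition 4.1]
(i) The conditional density $\varphi$ of $Z_{1+d}$ given $\F_1$ is an average of one-step conditional densities, so $0\le\varphi\le L$. Also, $p_d(z,\cdot)=p_0(z)E[\varphi\,|\,\F_0,Z_1=z]$. Jensen's inequality gives
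\[
\gamma_d^2\le L\,E\|\varphi-1\|_2^2\le L^2E\!\int|\varphi-1|\,d\mu\le2L^2\beta(d).
\]

(ii) Up to a constant, $\gamma_d$ is bounded by the sum over $z,z'$ of
\[
E\big|E[1_{\{Z_1=z\}}(1_{\{Z_{1+d}=z'\}}-\mu\{z'\})\,|\,\F_0]\big|.
\]
Each term is the covariance of $1_{\{Z_{1+d}=z'\}}$ with an $\F_1$-measurable variable taking values in $\{0,\pm1\}$. It is therefore at most $2\alpha(d)$.

(iii) The function $p_d-p_0$ is obtained from $p_1-p_0$, which is centered in $z'$, by applying the adjoint of the $(d-1)$-step transition operator in $z'$. For a $\rho$-mixing chain, the norm of this operator on centered functions decays geometrically. This gives (B2).

For the standardized Gaussian autoregression, $(Z_1,Z_2)$ given $\F_0$ has law $\mathcal N(\mathbf m,\mathbf C)$, where $\mathbf C$ is nonsingular, $\mathbf m\sim\mathcal N(0,\mathbf R-\mathbf C)$, and $\mathbf R$ has eigenvalues $1\pm\rho$. A Gaussian integral gives $\|p_1\|_2=Const\,\exp\{\mathbf m^\top(2\mathbf I-\mathbf C)^{-1}\mathbf m/2\}$. This has a finite mean because $\mathbf R<2\mathbf I$, and $\|p_1-p_0\|_2\le\|p_1\|_2$. Finally, $\Gamma$ has eigenvalue $2\rho^j/(1-\rho^j)$ on the Hermite polynomial of degree $j\ge1$.

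(iv) The $\alpha$-mixing coefficients do not increase. Let $\mathcal Tu(\tilde z)=E[u(Z_1)|\tilde Z_1=\tilde z]$. This is an $L^2$ contraction with $\mathcal T1=1$. Given $\{(Z_i,U_i),i\le0\}$, the pair $(\tilde Z_1,\tilde Z_{1+d})$ has density $(\mathcal T\otimes\mathcal T)p_d$. Jensen's inequality gives $\tilde\gamma_d\le\gamma_d$. Moreover $\tilde\Gamma=\mathcal T\Gamma\mathcal T^*$, and $\mathcal T$ is an isometry when $Z_i$ is a function of $\tilde Z_i$.
\end{proof}

\section{Proofs of lemmas}
Call $h(z,z')$ \emph{degenerate} if its integral in either variable is zero. For $a<r$, let $p$ be the conditional density of $(Z_a,Z_r)$ given $\F_{a-1}$, and put
\[
\kappa_{a,r}(z,z')=p(z,z')-\int p(z,u)\mu(du)-\int p(u,z')\mu(du)+1 .
\]
This random kernel is degenerate and $\F_{a-1}$-measurable. Centering is a contraction in $L^2$, so
\begin{equation}\label{kappa}
E\|\kappa_{a,r}\|_2\le\gamma_{r-a},\qquad E\kappa_{a,r}=\Delta_{r-a}.
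\end{equation}
For $h\in L^1(\mu^j)$ and $s\ge0$, define the seminorm
\[
|h|_s=\sup_\Phi\Big|\int h(z_1,\dots,z_j)\,\Phi(z_1,\dots,z_{j+s})\,d\mu^{j+s}\Big|,
\]
where $\Phi$ ranges over symmetric measurable functions bounded by one. It measures how visible the perturbation $h$ remains after shuffling with a pool of $s$ independent points.

\begin{lemma}\label{pool}
{\rm(i)} If $h\in L^2(\mu^2)$ is degenerate, then $|h|_s\le\sqrt2\,\|h\|_2/(s+1)$.

{\rm(ii)} Let $h(x,z,z')$, $x\in\Sp^j$, be degenerate in $(z,z')$ for each $x$, and suppose that $\|h\|_{1,2}:=\int\|h(x,\cdot,\cdot)\|_2\,\mu^j(dx)<\infty$. Then $(s+1)|h|_s\le\sqrt2\,\|h\|_{1,2}$. If also $\int h(x,\cdot,\cdot)\mu^j(dx)=0$, then $(s+1)|h|_s\to0$ as $s\to\infty$.
\end{lemma}

\begin{proof}
(i) By the symmetry of $\Phi$, we may replace $h$ by its average over ordered pairs of distinct coordinates among the $s+2$. Terms that belong to different unordered pairs are orthogonal. So the average has second moment at most $2\|h\|_2^2/\{(s+2)(s+1)\}$.

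(ii) The bound follows by applying (i) for each fixed $x$. If $h$ has integral zero in $x$, it can be approximated in $\|\cdot\|_{1,2}$ by finite sums of products $u(x)v(z,z')$, with $u$ bounded and centered and $v\in L^2$ degenerate. By the bound, it suffices to treat one product. Split the pool into two halves. Average $u$ over permutations of $x$ together with the first half, and average $v$ over permutations of $z,z'$ together with the second half. The two averages are independent. The first tends to zero in $L^1$ by the law of large numbers for $U$-statistics, and the second is $O(1/s)$ in $L^2$.
\end{proof}

Below, the $Z_i'$ and the coordinates of $\mathbf Y=(Y'_1,\dots,Y'_s)$ are independent draws from $\mu$, independent of everything else. For a set $A$ of indices, we write $Z_A=(Z_i)_{i\in A}$.

\begin{lemma}\label{one}
Let $r>n_0+1$ and $A\subset\{n_0+1,\dots,r-1\}$. Let $\Phi$ be symmetric and bounded by one; it may also depend measurably on $\F_{n_0}$. Then
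\[
\big|E\Phi(Z_A,Z_r,\mathbf Y)-E\Phi(Z_A,Z_r',\mathbf Y)\big|
\le\sum_{a\in A}\frac{\sqrt2\,\gamma_{r-a}}{1+s+\#\{i\in A:i>a\}}+\gamma_{r-n_0-1}.
\]
\end{lemma}

\begin{proof}
In both expectations, replace $Z_a$ by $Z_a'$ for $a\in A$ in decreasing order. Conditioning on $\F_{a-1}$ shows that the step at $a$ changes their difference by
\begin{equation}\label{second}
E\iint\kappa_{a,r}(z,z')\,\Phi\big(Z_{\{i\in A:\,i<a\}},z,z',Z'_{\{i\in A:\,i>a\}},\mathbf Y\big)\,d\mu^2 .
\end{equation}
The points that have already been replaced join the pool. Lemma 6.1(i) and \eqref{kappa} therefore bound \eqref{second} by the term with index $a$ in the sum. After all the replacements, the difference is at most the expected $L^1$ distance between $1$ and the conditional density of $Z_r$ given $\F_{n_0}$. Integrating out $z$ in the definition of $\gamma_d$ bounds this by $\gamma_{r-n_0-1}$.
\end{proof}

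\begin{proof}[Proof of Lemma 5.2]
It suffices to bound the change in $E\Phi$ caused by (a), (b) and (c), uniformly over symmetric functions $|\Phi|\le1$ of the retained points that may also depend on $\G_n$. We condition on the $B_i$, which are independent of the process, and average over them afterwards. The last term in Lemma 6.2 will occur at most once for each $r>2n_0$. Its total contribution is at most $\sum_{d\ge n_0}\gamma_d=o(1)$, and we omit it below.

\medskip\noindent
\emph{Change (a).} Replace the retained points with index $r>n_1$ one at a time, beginning with the last. The points already replaced serve as the pool. Put $s_a=\sum_{i>a}B_i$. By Lemma 6.2, the expected cost is at most
\[
\sqrt2\sum_{n_1<r\le n}\ \sum_{2n_0<a<r}\gamma_{r-a}\,E\frac{B_aB_r}{s_a},
\]
where $0/0=0$. The expectation here equals $w_aw_rE(1+s')^{-1}$, with $s'=\sum_{i>a,\,i\ne r}B_i$. By independence,
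\[
E(1+s')^{-1}=\int_0^1Et^{s'}dt\le\int_0^1e^{-(1-t)Es'}dt\le\frac1{Es'}.
\]
Let $u=n-a$. For $i>a$ we have $w_a(n-i)/u\le w_i\le w_a$. Hence $Es'\ge w_a(u-3)/2\ge w_au/8$ when $u\ge4$. It follows that $E(B_aB_r/s_a)\le8w_r/u$, and this bound is trivial when $u\le3$. Since $w_r\le(n-r)/n_0\le u/n_0$, the bound is at most $8/n_0$. There are at most $\eta n_0$ values of $r$, so (a) costs at most $8\sqrt2\,\gamma\eta\le12\gamma\eta$.

We now have an independent pool $\mathbf Y$ of size $s=s_{n_1}$, and
\begin{equation}\label{size}
s/n\stackrel{P}{\longrightarrow}\varepsilon\eta^2/2 .
\end{equation}
The same pool is used in all the remaining steps.

\medskip\noindent
\emph{Change (b).} Replace the blocks one at a time, beginning with the last. Consider the block $(b,b+\ell]$, and let $I$ be the set of its retained indices. Let $\phi$ be the function of the $|I|$ points of this block obtained from $\Phi$ by inserting the earlier retained observations and averaging over the pool and the later, already replaced, blocks. Then $\phi$ is symmetric and $\F_b$-measurable.

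Write $E\phi(Z_I)-E\phi(Z_I')$ as a telescoping sum by replacing $Z_r$ with $Z_r'$ in decreasing order of $r\in I$. In the term with index $r$, replace the earlier points of $I$ as in \eqref{second}. This gives the identity
\begin{align}
E\phi(Z_I)-E\phi(Z_I')={}&\sum_{r\in I}E\big\{\phi(Z_r,Z'_{I\setminus\{r\}})-\phi(Z_I')\big\}\notag\\
&+\sum_{\substack{a,r\in I\\a<r}}E\iint\kappa_{a,r}(z,z')\,\phi\big(Z_{\{i\in I:\,i<a\}},z,z',Z'_{\{i\in I:\,i>a,\,i\ne r\}}\big)\,d\mu^2 .\label{expand}
\end{align}
Apply Lemma 6.2 with $A$ the set of retained indices up to $b$. It bounds the first sum by $\sqrt2\,(s+1)^{-1}\sum_{r=1}^\ell\sum_{d\ge r}\gamma_d$.

Consider a term of the second sum, and put $I_a=\{i\in I:i<a\}$. One-step conditional densities exist, so $Z_{I_a}$ has a conditional density $\varphi(x)$ given $\F_b$ with respect to $\mu^{|I_a|}$. Define the $\F_b$-measurable kernel
\[
h(x,\cdot,\cdot)=\varphi(x)\,E[\kappa_{a,r}\,|\,\F_b,Z_{I_a}=x]-E[\kappa_{a,r}\,|\,\F_b],
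\]
with $h=0$ if $I_a$ is empty. It has integral zero in $x$, and $E\|h\|_{1,2}\le2\gamma_{r-a}$. By Lemma 6.1(ii) and dominated convergence, $E|h|_s=o(1/s)$. By stationarity, this expectation depends only on $s$ and the positions of $I,a,r$ within the block. For fixed $\ell$ there are finitely many such positions, so the $o(1/s)$ is uniform over blocks.

Let $\bar\phi(z,z')$ be the average of $\phi$ over $|I|-2$ independent draws from $\mu$ in its other arguments. We have shown that the second sum in \eqref{expand} equals
\begin{equation}\label{real}
\sum_{a<r}E\iint E[\kappa_{a,r}|\F_b]\,\bar\phi\,d\mu^2+o(1/s),
\end{equation}
uniformly in $\Phi$.

Now apply the same expansion to an independent copy $Z^\sharp$ of the process. The first sum vanishes. The kernels of the copy are independent of $\phi$, so by \eqref{kappa},
\begin{equation}\label{copy}
E\phi(Z_I^\sharp)-E\phi(Z_I')=\sum_{a<r}E\iint\Delta_{r-a}\,\bar\phi\,d\mu^2+o(1/s).
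\end{equation}
Subtract \eqref{copy} from \eqref{expand}, and use \eqref{real} and Lemma 6.1(i). Replacing one block costs at most $\sqrt2\,\ell e_\ell/(s+1)+o(1/s)$, where
\[
e_\ell=\frac1\ell\sum_{r=1}^\ell\sum_{d\ge r}\gamma_d+\frac1\ell\sum_{1\le a<r\le\ell}E\big\|E[\kappa_{a,r}|\F_0]-\Delta_{r-a}\big\|_2 .
\]
There are at most $n/\ell$ blocks, and the total cost never exceeds $2$. By \eqref{size}, the expected cost of (b) has upper limit at most $3e_\ell/(\varepsilon\eta^2)$.

We check that $e_\ell\to0$. The first term tends to zero by (B2). By (B1), the $\sigma$-field $\bigcap_i\F_{-i}$ is trivial. The reverse martingale theorem in the Hilbert space $L^2(\mu^2)$ and stationarity give $E\|E[\kappa_{a,a+d}|\F_0]-\Delta_d\|_2\to0$ as $a\to\infty$, for each $d$. This quantity is at most $2\gamma_d$, so the second term tends to zero by dominated convergence.

\medskip\noindent
\emph{Change (c).} Condition on the cells and redraw the blocks one at a time, holding the other blocks fixed. Let $\bar\Delta_d$ be obtained by averaging $\Delta_d$ over each rectangle $D_i\times D_j$; it is degenerate. Formula \eqref{copy} holds uniformly in $\Phi$. We may thus apply it also to the symmetric function obtained by redrawing every point of the block and of the pool within its cell and then taking the expectation of $\Phi$. Redrawing preserves the law of independent draws from $\mu$, and it turns $\Delta_d\,\mu^2$ into $\bar\Delta_d\,\mu^2$. So \eqref{copy} holds for the redrawn block with $\bar\Delta_{r-a}$ in place of $\Delta_{r-a}$. By Lemma 6.1(i), the total cost of (c) is at most
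\[
\frac{\sqrt2\,n}{s+1}\sum_{d<\ell}\|\Delta_d-\bar\Delta_d\|_2+n\cdot o(1/s).
\]
The cells are intervals, and their maximal length tends to zero in probability by Lemma 5.1. Hence this cost is $o_p(1)$. It is also bounded by $2$, so its expectation tends to zero.
\end{proof}

\begin{proof}[Proof of Lemma 5.1]
Let $\hat F$ be the empirical distribution function of the pilot. For every $t$, $\Var\hat F(t)\le(1+2\gamma)/n_0$. By Chebyshev's inequality, with probability $1-O(kn^{-1/3})$ the $j$th cut point is within $n^{-1/3}$ of $j/k$ for all $j$. This proves the first claim.

Let a superscript $\circ$ indicate that the cells are replaced by the intervals $((j-1)/k,j/k]$. The number of pilot observations that change cell is at most $\sum_j\{n_0|\hat F(j/k)-j/k|+1\}=O_p(k\sqrt n)$. Since $k=\lceil\log n\rceil$, it follows that $\|\hG-\hG^\circ\|_F=o_p(1)$. The Cauchy--Schwarz inequality gives $\|[\Gamma]-[\Gamma]^\circ\|_F=O_p(k^2n^{-1/6})$. It therefore suffices to consider the equal cells.

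From each indicator in $\mathbf A^\circ_d(i,j)$ subtract its conditional expectation given $\F_{t-1}$. The differences are bounded by one, and they are orthogonal when their indices differ by more than $d$. Their contribution to the entry has $L^2$ norm $O(k^{3/2}n^{-1/2})$. This is negligible even after summation over $i,j,d\le k$. Multiplication by $\J$ on both sides centers a kernel in both variables. Hence, in Frobenius norm,
\[
\hG^\circ=\sum_{d=1}^k[\hat\kappa_d+\hat\kappa_d^\top]^\circ+o_p(1),\qquad
\hat\kappa_d=\frac1{n_0-k}\sum_{t=1}^{n_0-k}\kappa_{t,t+d}.
\]
The process is ergodic by (B1). The mean ergodic theorem for Hilbert-valued variables gives $E\|\hat\kappa_d-\Delta_d\|_2\to0$ for each $d$, and these expectations are at most $2\gamma_d$. Since $\|[h]^\circ\|_F\le\|h\|_2$, dominated convergence gives $\|\hG^\circ-[\Gamma]^\circ\|_F=o_p(1)$.

Finally, $[\Gamma]^\circ$ is the matrix, in an orthonormal basis, of the compression of $\Gamma$ to step functions on the equal cells. These compressions converge to $\Gamma$ in Hilbert--Schmidt norm. Therefore $\lambda_{\max}(\hG)\to\lambda_{\max}(\Gamma)$ in probability.
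\end{proof}

\begin{proof}[Proof of Lemma 5.3]
For an integer vector $\mathbf v$ with sum $m$, put $\mathbf y=\mathbf v-m\mathbf q$. By Chebyshev's inequality, the set $\{\max_j|y_j|\le n^{0.51}\}$ has multinomial probability tending to one. On this set, Stirling's formula gives the multinomial mass as
\[
(2\pi m)^{-(k-1)/2}\prod_jq_j^{-1/2}\exp\Big\{-\sum_j\frac{y_j^2}{2mq_j}+O(k^3n^{-0.47})\Big\}.
\]
Replacing each $q_j$ in this expression by $1/k$, with $\mathbf y$ unchanged, alters its logarithm by $O(k^2n^{-0.23})$. The mass is thus $1+o(1)$ times
\[
(2\pi m)^{-(k-1)/2}k^{k/2}\exp\{-k|\mathbf y|^2/(2m)\}.
\]
This is the density of the first $k-1$ coordinates of $m\mathbf q+\sqrt{m/k}\,\boldsymbol\zeta_0$ at $(v_1,\dots,v_{k-1})$. Over the unit cube centered at that point, its logarithm varies by $O(k^2n^{-0.49})$. The ratio of the two mass functions therefore tends to one uniformly on a set of probability tending to one, which proves the lemma.
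\end{proof}

\section*{References}
\begingroup
\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Axelrod, B., S. Garg, V. Sharan, and G. Valiant. 2020. Sample amplification: Increasing dataset size even when learning is impossible. {\it Proceedings of the 37th International Conference on Machine Learning}.

Bahadur, R.R. 1964. On Fisher's bound for asymptotic variances. {\it The Annals of Mathematical Statistics} 35: 1545--1552.

Bai, Z., and T. Hsing. 2005. The broken sample problem. {\it Probability Theory and Related Fields} 131: 528--552.

Berbee, H.C.P. 1979. {\it Random walks with stationary increments and renewal theory}. Amsterdam: Mathematisch Centrum.

Cai, Z.W. 2001. Estimating a distribution function for censored time series data. {\it Journal of Multivariate Analysis} 78: 299--318.

de Bernardini, D.F., C. Gallesco, and S. Popov. 2018. On uniform closeness of local times of Markov chains and i.i.d.\ sequences. {\it Stochastic Processes and their Applications} 128: 3221--3252.

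Fang, Y., Y. Cao, and R.D. Skeel. 2017. Quasi-reliable estimates of effective sample size. arXiv preprint.

Greenwood, P.E., and W. Wefelmeyer. 1995. Efficiency of empirical estimators for Markov chains. {\it The Annals of Statistics} 23: 132--143.

Hall, W.J., and J.A. Wellner. 1980. Confidence bands for a survival curve from censored data. {\it Biometrika} 67: 133--143.

Han, Y., and J. Niles-Weed. 2024. Approximate independence of permutation mixtures. arXiv:2408.09341.

Hart, J.D. 1996. Some automated methods of smoothing time-dependent data. {\it Journal of Nonparametric Statistics} 6: 115--142.

Jiao, S., Y. Wu, and J. Xu. 2025. The broken sample problem revisited: Proof of a conjecture by Bai--Hsing and high-dimensional extensions. arXiv:2503.14619.

Kato, T. 1976. {\it Perturbation theory for linear operators}, 2nd ed. Berlin: Springer-Verlag.

Kim, C., M. Oh, S.J. Yang, and H. Choi. 2010. A local linear estimation of conditional hazard function in censored data. {\it Journal of the Korean Statistical Society} 39: 347--355.

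Liang, H.Y., and L. Peng. 2010. Asymptotic normality and Berry--Esseen results for conditional density estimator with censored and dependent data. {\it Journal of Multivariate Analysis} 101: 1043--1054.

Lov\'asz, L., and P. Winkler. 1995. Exact mixing in an unknown Markov chain. {\it The Electronic Journal of Combinatorics} 2: R15.

Neumann, M.H. 1998. Strong approximation of density estimators from weakly dependent observations by density estimators from independent observations. {\it The Annals of Statistics} 26: 2014--2048.

Propp, J.G., and D.B. Wilson. 1998. How to get a perfectly random sample from a generic Markov chain and generate a random spanning tree of a directed graph. {\it Journal of Algorithms} 27: 170--217.

Sokal, A.D. 1997. Monte Carlo methods in statistical mechanics: Foundations and new algorithms. In {\it Functional integration: Basics and applications}, 131--192. New York: Plenum.

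Spierdijk, L. 2008. Nonparametric conditional hazard rate estimation: A local linear approach. {\it Computational Statistics and Data Analysis} 52: 2419--2434.

Xiong, X., and M. Ou. 2019. Nonparametric estimation of the conditional density function with right-censored and dependent data. arXiv preprint, July 2019.

Yu, B. 1994. Rates of convergence for empirical processes of stationary mixing sequences. {\it The Annals of Probability} 22: 94--116.

\endgroup
\end{document}
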